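# Removing Sampling Bias Efficiently by Step Sizes: An Exact Criterion for Smooth, Stable Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a stochastic approximation for the zero of a sum of vector fields, one for each link of a network, when only the link being polled can be evaluated. We ask for which polling records step sizes can remove the sampling bias and retain Cramér–Rao efficiency. The fields have Hölder smoothness $r>1$ with bounded derivatives, their sum is strongly stable, the noise is a martingale difference, and all links are polled comparably often. Steps may depend on the record but not on the data, and the output is a convex average of iterates. We prove that efficiency, uniformly over such problems, is attainable if and only if the polling frequencies are asymptotically even across any $O(n^{1/(2r)})$ subintervals of the first $n$ polls. For bounded nonnegative steps the same holds with $\min(r,2)$ in place of $r$, so some records call for negative steps. Our rule is online and centrally coordinated. In particular, it is efficient under every stationary ergodic polling that uses all links and is independent of the noise, with no mixing assumption.**

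## I. Introduction

In a networked stochastic approximation, links that are polled more often have more influence on the limit. Dwivedi and Borkar [3], building on [2], proposed to remove this bias by giving each link its own step size. They considered the limiting o.d.e. We ask when step sizes can also recover the accuracy that would be available if all the pulled data were stored and used optimally.

Later work gives sufficient conditions for convergence [17]. There are also rates, up to constants and for nonconvex objectives, under independent participation [15], [16] and under periodic arrivals [8]. The optimal method for arbitrary arrivals in [14] keeps a data buffer for each source, and long bursts from one source are known to harm stochastic gradient descent [4]. We know of no earlier characterization of the polling records on which step sizes can be efficient.

We give one for smooth, strongly stable problems in which all links are polled comparably often. It depends on the smoothness $r$ and on the sign of the steps. Suppose, for example, that $r\ge2$ and that two links alternate in regular bursts, about $n^\alpha$ of them among the first $n$ polls.

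- Bounded nonnegative steps can be efficient exactly when $\alpha>1/4$. Below this value their worst-case error is at least of order $n^{-2\alpha}$, even if the record is known in advance.
- Steps of both signs can be efficient exactly when $\alpha>1/(2r)$. Only a vanishing fraction of them need be negative.

The reason is that equalizing the total step of each link removes only the first term of the bias. The later terms come from the *order* of the polls. They are iterated integrals of the step sizes, and our rule cancels them online.

The tools come from elsewhere. We use iterated-integral expansions and Chow's commutator construction [5], as in motion planning [7], and Polyak–Ruppert averaging [10]. Equal total steps over a cycle appear in [8], and the gain from weighting by empirical frequencies is familiar from [6]. Splitting formulas of order above two need negative coefficients [12], [13]; see [1] for a survey, [11] for the connection with stochastic gradients, and [9] for recent short formulas. Those results concern formulas whose factors are arranged by the designer. Here the order is imposed and almost every poll must be used. Our lower bounds cover arbitrary step sequences, although only the zero is sought.

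Section II states the criterion. Section III constructs the rule and proves sufficiency, and Section IV proves the lower bounds. Sections V and VI discuss the scope of the results.

## II. Removing Sampling Bias Efficiently

There are $m\ge2$ links. At time $t\ge0$ the link $e(t)$ is polled, and $x(t)\in\mathbb R^d$ is updated by

$$x(t+1)=x(t)+a(t)\big[h_{e(t)}(x(t))+M(t+1)\big].\tag{1}$$

In the network of [3], a link is a pair $(i,j)$ and $h_e$ is $h_{ij}$ times the $i$th unit vector. We process polls one at a time and do not consider Markov noise or delays.

Fix a real $r>1$ and put $h=\sum_eh_e$. A problem belongs to $\mathcal P_r(K)$ if it satisfies the following.

- *Smoothness.* The derivatives of each $h_e$ of orders $1,\dots,\lceil r\rceil-1$ are bounded by $K$. Those of the last order are Hölder with exponent $r-\lceil r\rceil+1$ and constant $K$.
- *Stability.* There is a zero $x^*$ of $h$ with $\langle h(x),x-x^*\rangle\le-\|x-x^*\|^2/K$ for all $x$. Also $\|h_e(x^*)\|\le K$ and $\|x(0)-x^*\|\le K$.
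- *Noise.* For a filtration $\{\mathcal F_t\}$ to which $x$ and $M$ are adapted,
$$E[M(t+1)|\mathcal F_t]=0,\qquad E[\|M(t+1)\|^2|\mathcal F_t]\le K(1+\|x(t)-x^*\|^2).$$

The *record* $\{e(t)\}$ is a fixed sequence unless stated otherwise. A random record generated independently of the noise is covered by conditioning. Let $\nu_e(I)$ count the polls of $e$ in a time interval $I$, and put $p_e(n)=\nu_e([0,n))/n$. The hypothesis of [2], [3] that links are polled comparably often is

$$\liminf_{n\to\infty}p_e(n)>0\quad\text{for all }e.\tag{2}$$

A *rule* specifies, for each horizon $n$, real steps $a(0),\dots,a(n-1)$ and convex weights $\lambda_0,\dots,\lambda_n$. It outputs $\hat x(n)=\sum_t\lambda_tx(t)$. These numbers may depend on $n$ and on the whole record, but not on the problem or the observed values. The rule is *nonnegative* if all its steps lie in a fixed interval $[0,\bar a]$.

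Let $H=Dh(x^*)$, and let $\bar M_e(n)$ be the average of $M(t+1)$ over the times $t<n$ with $e(t)=e$. A rule is *$r$-efficient* if, for all $d$ and $K$,

$$\sqrt n\,\Big\|\hat x(n)-x^*+H^{-1}\sum_e\bar M_e(n)\Big\|\longrightarrow0\tag{3}$$

in probability, uniformly over $\mathcal P_r(K)$.

This is the usual notion of asymptotic efficiency. Suppose that $p_e(n)\to p_e$, that the conditional noise covariance on link $e$ tends a.s. to $\Sigma_e$, and that Lindeberg's condition holds. Then (3) and the martingale central limit theorem give

$$\sqrt n\,(\hat x(n)-x^*)\Rightarrow\mathcal N\Big(0,\;H^{-1}\Big(\sum_e\Sigma_e/p_e\Big)H^{-\top}\Big).$$

For Gaussian noise this covariance is the Cramér–Rao bound, even when each $h_e$ is known up to an additive constant.

To measure the unevenness of a record, define

$$D_n(I)=\sum_e\big|\nu_e(I)-p_e(n)|I|\big|,\qquad \Delta_n(q)=\frac1n\max\sum_jD_n(I_j).$$

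The maximum is over families of at most $q$ disjoint subintervals of $[0,n)$. For $s\ge1$, consider the condition

$$\Delta_n\big(Cn^{1/(2s)}\big)\longrightarrow0\quad\text{for every }C>0.\tag{$C_s$}$$

**Theorem 1** Let $r>1$ and let the record satisfy (2).

1) An $r$-efficient rule exists if and only if $(C_r)$ holds.
2) A nonnegative $r$-efficient rule exists if and only if $(C_{\min(r,2)})$ holds.

Three examples show what the condition covers.

*Stationary ergodic polling.* Suppose that link $e$ has probability $p_e>0$, and let $q_n=o(n)$. Cut time into blocks of length $b$. An interval meets at most two blocks partially, so the ergodic theorem gives, a.s.,
$$\limsup_n\Delta_n(q_n)\le\sum_eE\big|\nu_e([0,b))/b-p_e\big|.$$
The right side tends to zero as $b\to\infty$. Thus every $(C_s)$ holds.

*Polynomially converging frequencies.* If $p_e(n)=p_e+O(n^{-\alpha})$ with $p_e>0$ and $0<\alpha<1$, then $\Delta_n(q)=O(qn^{-\alpha})$. Any such $\alpha$ suffices when the fields are smooth enough.

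*Bursts.* Let two links alternate, the $j$th burst having length $\lceil j^{1/\alpha-1}\rceil$, where $0<\alpha<1$. There are $R\asymp n^\alpha$ bursts before time $n$. The preceding bound applies, while $\Delta_n(R)$ stays away from zero. So $(C_s)$ holds exactly when $\alpha>1/(2s)$.

## III. A Step-Size Rule

Fix $s\in[1,r]$ and put $N=\lceil s\rceil$. We work with polynomials in noncommuting letters $A_1,\dots,A_m$, discarding terms of degree above $N$. Put $A=\sum_eA_e$.

A *move* is a pair $(e,u)$ with $u$ real. A list of moves $(e_1,u_1),\dots,(e_b,u_b)$ traces an axis-parallel path $P$ in $\mathbb R^m$ from the origin. Its *signature* is

$$S=\exp(u_1A_{e_1})\cdots\exp(u_bA_{e_b}).$$

The coefficients of $S$ are the iterated integrals of $P$, and $\log S$ is a Lie polynomial [5, Ch. 7]. Subdividing a move does not change $S$.

**Lemma 1** There are a constant $C$ and a bounded function $\varpi$ with $\varpi(\sigma)\to0$ as $\sigma\to0$, depending only on $m$ and $N$, with the following property. Consider a list of nonnegative moves in which every link has total $1$, and let $\sigma$ be the largest value of $|P_e-P_f|$ along its path. One can append at most $C$ moves, determined by $S$ and of total absolute length $v\le\varpi(\sigma)$, so that the signature becomes $\exp(\tau A)$ with $1\le\tau\le1+v$. No moves are needed if $N=1$, and they are nonnegative if $N=2$.

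**Proof** Compare $P$ with the path all of whose coordinates equal $P_1$. The latter has signature $\exp A$. If $J,J'$ are corresponding iterated integrals of the two paths, then
$$\int J\,dP_e-\int J'\,dP_1=\int(J-J')\,dP_e+\int J'\,d(P_e-P_1).$$
The last integral has modulus at most $2\sigma$, by parts, since $J'$ is monotone with values in $[0,1]$. By induction, every coefficient of $S-\exp A$ has modulus at most $2N\sigma$. If $N=1$, then $S=\exp A$.

Let $N=2$. Then $\log S=A+\sum_{e<f}c_{ef}[A_e,A_f]$ with $c_{ef}=O(\sigma)$. For each pair put $u=|c_{ef}|^{1/2}$, and order the links so that $e$ and $f$ are adjacent. A sweep of moves of length $u$ in this order, followed by the reverse sweep, has logarithm $2uA$. Interchanging $e$ and $f$ in one sweep adds $\pm u^2[A_e,A_f]$, the sign depending on which sweep is chosen. Choose the sign that cancels $c_{ef}$. All these signatures commute, so appending the lists gives $\exp(\tau A)$ with $\tau=1+2\sum|c_{ef}|^{1/2}$.

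Let $N\ge3$ and put $g=S^{-1}\exp A$. Suppose that $\log g$ has no terms of degree below $j$. Expand its part of degree $j$ in a fixed basis of nested brackets of letters. For a bracket with coefficient $c$, form the corresponding nested group commutator of moves of length $|c|^{1/j}$, giving the first move the sign of $c$. Its logarithm is $c$ times the bracket, plus terms of higher degree. If $g_j$ is the product of these commutators, then $\log(g_j^{-1}g)$ has no terms of degree below $j+1$.

Repeating this for $j=2,\dots,N$ writes $g$ as the signature of a bounded number of moves, and we take $\tau=1$. Their lengths are continuous functions of $g$ that vanish at $g=1$. Since $\sigma\le1$ and $g-1=O(\sigma)$, the claim follows. □

Choose a nondecreasing sequence $\ell(k)\ge1$ with $\ell(k)\to\infty$ and $\ell(k+1)/\ell(k)=1+o(1/k)$, for example $\log(k+2)$. Put

$$\gamma_k=\frac{\ell(k)^2}{k},\qquad L_k=\frac{k^{2s-1}}{\ell(k)^{4s+1}},\qquad \Lambda_k=\sum_{j\le k}L_j\sim\frac{kL_k}{2s}.$$

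The rule runs in epochs. Epoch $k$ starts at time $T_k$, with $T_1=0$ and $p_e(0):=0$, and has two phases.

1) *Main phase.* Set the quotas $B_{e,k}=\lceil L_k(p_e(T_k)+1/\ell(k))\rceil$. The next $B_{e,k}$ polls of link $e$ receive the step $\gamma_k/B_{e,k}$, and further polls of $e$ receive zero. The phase ends when all quotas are met.
2) *Correction.* Apply Lemma 1 to the moves $(e(t),a(t)/\gamma_k)$ of the main phase, obtaining $\sigma_k,v_k,\tau_k$. Carry out the nonzero appended moves in order. For a move $(e,u)$, the next $\lceil|u|L_k\rceil$ polls of $e$ share the total step $\gamma_ku$ equally. Other links receive zero meanwhile.

With $X_j=x(T_j)$, the output for $T_k\le n<T_{k+1}$ is $x(0)$ if $k=1$, and otherwise

$$\hat x(n)=\frac{\sum_{j<k}\tau_jL_jX_j}{\sum_{j<k}\tau_jL_j}.$$

The rule uses only $m$, $s$, $\ell$ and the polls seen so far. With $\epsilon_k=\ell(k)/L_k\to0$, the steps of epoch $k$ satisfy

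$$\sum_t|a(t)|\le C\gamma_k,\qquad |a(t)|\le\gamma_k\epsilon_k.\tag{4}$$

In particular the steps are bounded, and the rule is nonnegative if $s\le2$.

**Theorem 2** Let $r>1$ and $1\le s\le r$. If the record satisfies (2) and

$$\Delta_n\big(n^{1/(2s)}\ell(n)^3\big)\longrightarrow0,\tag{5}$$

then this rule is $r$-efficient. If instead $e(t)$ is $\mathcal F_t$-measurable and (2), (5) hold a.s., then (3) holds for each problem along the times $n=T_k$.

We take $x^*=0$ in the proof. The next two lemmas hold for any adapted record that polls every link infinitely often. Their constants and $o(\cdot)$ terms depend only on $m,d,r,s,K$ and $\ell$. Let

$$\zeta_k=\gamma_k^{-1}\sum_{T_k\le t<T_{k+1}}a(t)M(t+1),$$

and let $\zeta_k^*$ be the largest norm of a partial sum of this expression.

**Lemma 2** We have

$$X_{k+1}=X_k+\gamma_k\big(\tau_kh(X_k)+\zeta_k\big)+\rho_k,\tag{6}$$

$$\|\rho_k\|\le C\gamma_k^{s+1}+C\gamma_k^2\big(\|X_k\|+\zeta_k^*+\epsilon_k\big).\tag{7}$$

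Moreover $E[\zeta_k|\mathcal F_{T_k}]=0$ and $E[(\zeta_k^*)^2|\mathcal F_{T_k}]\le C\epsilon_k(1+\|X_k\|^2)$.

**Proof** Drop the index $k$. Start $y(T)=X$, and obtain $y(t+1)$ from $y(t)$ by following the flow of $h_{e(t)}$ for the signed time $a(t)$. By (4), $y$ stays within $C\gamma(1+\|X\|)$ of $X$. Put
$$z(t)=x(t)-y(t)-\sum_{T\le i<t}a(i)M(i+1).$$
The Lipschitz property gives
$$\|z(t+1)\|\le\|z(t)\|+C|a(t)|\big(\|z(t)\|+\gamma\zeta^*\big)+Ca(t)^2(1+\|X\|).$$
By (4) and Gronwall's inequality, throughout the epoch,

$$\|z(t)\|\le C\gamma^2\big(\zeta^*+\epsilon(1+\|X\|)\big).\tag{8}$$

If $\|X\|>1$, the final value of $y$ is $X+\gamma\tau h(X)+O(\gamma^2\|X\|)$, because every link has total step $\gamma\tau$.

If $\|X\|\le1$, write $\partial_e=h_e\cdot\nabla$ and iterate the integral equation for $y$ $N$ times. This expresses its final value as $X$, plus the terms $(\partial_{e_1}\cdots\partial_{e_j}\mathrm{id})(X)$, $1\le j\le N$, multiplied by the corresponding iterated integrals of the steps, plus a remainder. The remainder consists of $N$-fold integrals of increments of $\partial_{e_1}\cdots\partial_{e_N}\mathrm{id}$. These functions are Hölder with exponent $s-N+1$ on bounded sets, so the remainder is $O(\gamma^{s+1})$.

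The steps have signature $\exp(\gamma\tau A)$. Hence the flow of $h$ for time $\gamma\tau$ has the same expansion, with a remainder of the same order. Since $h(0)=0$, that flow takes $X$ to $X+\gamma\tau h(X)+O(\gamma^2\|X\|)$. Together with (8), this proves (7).

For the noise, let $b(t)=|a(t)|/\gamma$, whose sum over the epoch is bounded. If $C'$ is large enough, the process
$$Z_t=(1+\|x(t)\|^2)\exp\Big(-C'\sum_{T\le i<t}b(i)\Big)$$
satisfies $E[Z_{t+1}|\mathcal F_t]\le e^{-b(t)}Z_t$. Summing gives
$$E\Big[\sum_tb(t)(1+\|x(t)\|^2)\,\Big|\,\mathcal F_T\Big]\le C(1+\|X\|^2).$$
The last two claims follow from $b(t)\le\epsilon$, Doob's inequality and optional stopping. □

**Lemma 3** We have $E\|X_k\|^2\le C\ell(k)^3/\Lambda_k$, $E\sup_t\|x(t)\|^2\le C$, and

$$E\Big\|H\sum_{j<k}\tau_jL_jX_j+\sum_{j<k}L_j\zeta_j\Big\|=o\big(\sqrt{\Lambda_k}\big).\tag{9}$$

**Proof** Let $\mu_k=E\|X_k\|^2$. Lemma 2 gives $\mu_{k+1}\le C(1+\mu_k)$ for all $k$. Now square (6), and use stability, $1\le\tau_k\le C$ and
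$$2\|X_k\|\|\rho_k\|\le\gamma_k\|X_k\|^2/(2K)+2K\|\rho_k\|^2/\gamma_k.$$
For large $k$ this gives
$$\mu_{k+1}\le(1-\gamma_k/K)\mu_k+C\gamma_k\big(\gamma_k\epsilon_k+\gamma_k^{2s}\big).$$
Here $\gamma_k\epsilon_k\asymp\ell(k)^3/\Lambda_k$ and $\gamma_k^{2s}\asymp1/(\ell(k)\Lambda_k)$. Consecutive terms of $\ell(k)^3/\Lambda_k$ have ratio $1+O(1/k)=1+o(\gamma_k)$, so the first claim follows by induction.

By (8), $\|x(t)\|\le C(\|X_k\|+\gamma_k+\gamma_k\zeta_k^*)$ during epoch $k$. The second moments of these bounds are summable, which gives the second claim.

Put $\kappa_j=L_j/\gamma_j$. By (6), the vector in (9) equals

$$\sum_{j<k}\kappa_j(X_{j+1}-X_j)-\sum_{j<k}\kappa_j\rho_j-\sum_{j<k}\tau_jL_j\big(h(X_j)-HX_j\big).$$

Sum the first term by parts. We have $|\kappa_j-\kappa_{j-1}|\le C\kappa_j/j$ and $\kappa_j\sqrt{\mu_j}\le C\sqrt{\Lambda_j/\ell(j)}$. Also $\|h(x)-Hx\|\le C\|x\|^{1+\theta}$ with $\theta=\min(r-1,1)>0$. Thus the expected norm is at most

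$$o\big(\sqrt{\Lambda_k}\big)+C\sum_{j<k}L_j\Big(\frac{\sqrt{\mu_j}}{\ell(j)^2}+\gamma_j^s+\gamma_j\sqrt{\mu_j}+\gamma_j\sqrt{\epsilon_j}+\mu_j^{(1+\theta)/2}\Big).$$

Each term in the parentheses is $o(\Lambda_j^{-1/2})$, since $\ell(j)\to\infty$ and $\ell(j)=j^{o(1)}$. Finally, $\sum_{j\le k}L_j\Lambda_j^{-1/2}\le2\sqrt{\Lambda_k}$. □

It remains to show that few polls are wasted. For $t$ in epoch $j$ put $w(t)=L_ja(t)/\gamma_j$.

**Lemma 4** Let the record satisfy (2) and (5), and define $k=k(n)$ by $T_k\le n<T_{k+1}$. Then $w$ is bounded,
$$T_k\sim\Lambda_k\sim\sum_{j<k}\tau_jL_j\sim n,\qquad\text{and}\qquad\sum_{t<n}\Big(w(t)-\frac1{p_{e(t)}(n)}\Big)^2=o(n).$$

**Proof** Constants may now depend on the record, and $p_e$ stands for $p_e(n)$. By (2), $cL_j\le B_{e,j}\le CL_j$. Hence $w$ is bounded, $T_j\ge c\Lambda_{j-1}$, and $\Lambda_k\le Cn$. It follows that
$$k\le C\Lambda_k^{1/(2s)}\ell(k)^{2+1/(2s)}=o\big(n^{1/(2s)}\ell(n)^3\big).$$
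By (5), the sum of $D_n$ over any $O(k)$ disjoint subintervals of $[0,n)$ is $o(n)$, uniformly in their choice.

Partition $[0,n)$ into the main phases and the individual correction moves, truncating the last interval. There are $O(k)$ intervals. In each interval $I$, some link $e$ is polled no more often than its quota: the last link to finish in a main phase, or the designated link in a correction move. Since $|I|\le(\nu_e(I)+D_n(I))/p_e$,

$$n\le\sum_{j\le k}\Big(\max_e\frac{B_{e,j}}{p_e}+C(v_jL_j+1)\Big)+o(n).\tag{10}$$

In particular $n\asymp\Lambda_k$.

Fix $\eta>0$. For $\eta k\le j\le k$ we have $T_j\ge c_\eta n$. Since $D_n([0,T_j))=o(n)$, it follows that $B_{e,j}/L_j=p_e+o(1)$ uniformly over these $j$. The earlier epochs have $\sum L_j=O(\eta^{2s}n)$. Letting $\eta\to0$ gives

$$\sum_{j\le k}|B_{e,j}-p_eL_j|=o(n).\tag{11}$$

For $j<k$, let $d_j$ be the largest value of $D_n$ on an initial segment of the $j$th main phase. Then $\sum_{j<k}d_j=o(n)$. After $i$ polls of that phase,
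$$P_e=\min\{\nu_e([T_j,T_j+i))/B_{e,j},\,1\}.$$
This is within $C(d_j+|B_{e,j}-p_eL_j|)/L_j$ of $\min\{i/L_j,1\}$. Hence $\sum_{j<k}L_j\sigma_j=o(n)$. Since $\varpi$ is bounded and tends to zero at zero, and $L_k=o(n)$, we get $\sum_{j\le k}L_jv_j=o(n)$.

Now (10) and (11) give $n\le\Lambda_k+o(n)$. On the other hand, summing (11) over $e$ shows that the main phases before $T_k$ use $\Lambda_k+o(n)$ polls. This number is at most $T_k\le n$. The asymptotic equivalences follow, and these polls are all but $o(n)$ of the first $n$.

On these polls $w=L_j/B_{e,j}$, so (11) bounds the sum of $|w(t)-1/p_{e(t)}|$ over them by $o(n)$. Boundedness gives the last claim. □

**Proof of Theorem 2** We have
$$\sum_{j<k}L_j\zeta_j=\sum_{t<T_k}w(t)M(t+1),\qquad n\sum_e\bar M_e(n)=\sum_{t<n}\frac{M(t+1)}{p_{e(t)}(n)}.$$
For a fixed record, Lemmas 3 and 4 show that both have second moment $O(n)$, and that their difference has second moment $o(n)$, uniformly over $\mathcal P_r(K)$. Stability gives $\|H^{-1}\|\le K$. Dividing (9) by $\sum_{j<k}\tau_jL_j\sim n$ proves (3).

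For an adapted record, (9) still holds, and Lemma 4 holds a.s. with $n=T_k\sim\Lambda_k$. Only the comparison of the two noise sums changes. Fix $\eta\in(0,1)$ and put $n'=\lfloor\eta\Lambda_k\rfloor$. By (5), $p_e(n')-p_e(T_k)\to0$ a.s., so replacing $p_e(T_k)$ by $p_e(n')$ costs $o_P(\sqrt{\Lambda_k})$. The terms of the difference with $n'\le t<T_k$ then form a stopped martingale with conditional variance $o(\Lambda_k)$ a.s. By Lenglart's inequality they contribute $o_P(\sqrt{\Lambda_k})$. The earlier terms contribute $O_P(\sqrt{\eta\Lambda_k})$. Let $\eta\to0$. □

**Proof of sufficiency in Theorem 1** If $(C_s)$ holds, a diagonal argument gives $c_n\to\infty$ with $\Delta_n(c_nn^{1/(2s)})\to0$. Choose $\ell$ to increase so slowly that $\ell(n)^3\le c_n$ eventually. Apply Theorem 2 with $s=r$ or $s=\min(r,2)$. □

## IV. Lower Bounds

An efficient rule must weight the polls of each link almost equally. On an uneven record this pushes the iterate away from the zero, and a nonlinearity turns the excursions into bias.

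We use a single node with $m$ neighbors, so $d=1$, and the fields

$$h_e(x)=g_e-x+\psi(x).$$

Here $\sum_eg_e=0$, $|g_e|\le1$, $\psi(0)=\psi'(0)=0$ and $|\psi'|\le1/2$. Then $x^*=0$ and $H=-m$. We call this the problem $(g,\psi)$. Multiplying the fields and the noise by a positive constant is equivalent to rescaling the steps, and leaves (3) unchanged. We may therefore assume that a nonnegative rule has steps in $[0,1/2]$.

Given a rule and a horizon $n$, define

$$V_{n-1}=\lambda_n,\qquad V_{t-1}=\lambda_t+(1-a(t))V_t,\qquad\omega_t=a(t)V_t\qquad(0\le t<n).$$

These numbers do not depend on the problem, and they are nonnegative for a nonnegative rule. From (1),

$$V_tx(t+1)=(V_{t-1}-\lambda_t)x(t)+\omega_t\big[g_{e(t)}+\psi(x(t))+M(t+1)\big].\tag{12}$$

Summing over $t$ gives

$$\hat x(n)=V_{-1}x(0)+\sum_{t<n}\omega_t\big[g_{e(t)}+\psi(x(t))+M(t+1)\big].\tag{13}$$

**Proof of necessity in Theorem 1** Let the rule be $r$-efficient. Take $x(0)=0$ and independent standard Gaussian noise.

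*The weights are nearly equal.* Put $\pi_t=1/(mn\,p_{e(t)}(n))$. Then $\sum\pi_t=1$ and $1/(mn)\le\pi_t\le C/n$. Condition (3) says that $\hat x(n)=\sum\pi_tM(t+1)+o_P(n^{-1/2})$. For the problem $(0,0)$, (13) therefore gives

$$n\sum_t(\omega_t-\pi_t)^2\to0,\qquad\text{hence}\qquad\sum_t|\omega_t-\pi_t|\to0.\tag{14}$$

Since $V_{t-1}-V_t=\lambda_t-\omega_t$, both $\sup|V_t|$ and the total variation of $V$ are at most $3$ for large $n$. Comparing (13) for $(g,0)$ and $(g,\psi)$ also gives

$$\sum_t\omega_t\psi(x(t))=o_P(n^{-1/2}),\tag{15}$$

uniformly over the problems $(g,\psi)$ in any $\mathcal P_r(K)$.

*The iterate must wander.* Suppose that $\Delta_n(q)\ge c_0>0$ along a subsequence, where $q=q_n\to\infty$. From $|I|=\sum_f\nu_f(I)$ we get
$$\frac{D_n(I)}n\le\sum_{e,f}p_e(n)p_f(n)\Big|\frac{\nu_e(I)}{np_e(n)}-\frac{\nu_f(I)}{np_f(n)}\Big|.$$
So for some pair $e\ne f$ and at most $q$ disjoint intervals, these absolute values sum to at least $c_0$. Put $g_e=1$, $g_f=-1$ and the other offsets equal to zero. Choose $\chi_t$ to be a suitable constant sign on each interval and zero elsewhere, so that

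$$\sum_t\chi_t\pi_tg_{e(t)}\ge c_0/m.\tag{16}$$

Let $\beta=c_0/(18mq)$, let $F$ be the projection onto $[-\beta,\beta]$, and put $\delta_t=F(x(t+1))-F(x(t))$. Summation by parts gives

$$\Big|\sum_t\chi_tV_t\delta_t\Big|\le\beta(6q+3)\le\frac{c_0}{2m}.\tag{17}$$

Let $\mathcal T$ be the set of $t<n$ for which $|x(t)|>\beta$ or $|x(t+1)|>\beta$. For $t\notin\mathcal T$,
$$V_t\delta_t=\omega_t\big(g_{e(t)}+M(t+1)+O(\beta)\big).$$
For every $t$, once $\beta\le1/2$, we have
$$|V_t\delta_t|\le5|\omega_t|(1+|M(t+1)|).$$
If $|x(t)|\le1$, this follows from $|\delta_t|\le|x(t+1)-x(t)|$. If $|x(t)|>1$ and $\delta_t\ne0$, the iterate moves by at least $|x(t)|/2$. This forces $|a(t)|(5/2+|M(t+1)|)\ge1/2\ge|\delta_t|/2$.

The sum $\sum\chi_t\omega_tM(t+1)$ has variance $O(1/n)$. Thus (14), (16) and (17) give
$$\frac{c_0}{2m}\le C\sum_{t\in\mathcal T}|\omega_t|(1+|M(t+1)|)+o_P(1)\le C\sqrt{|\mathcal T|/n}+o_P(1).$$
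The last step uses Cauchy–Schwarz, (14) and the law of large numbers. At least $(|\mathcal T|-1)/2$ times $t<n$ have $|x(t)|>\beta$. So there is $c_1>0$ such that, with probability tending to one uniformly in $\psi$,

$$\sum_{t:\,|x(t)|>\beta}\pi_t\ge c_1.\tag{18}$$

*Wandering produces bias.* If $(C_r)$ fails, we can take $q$ to be a constant multiple of $n^{1/(2r)}$. Fix a smooth $\Psi$ with values in $[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Put $\psi(x)=\beta^r\Psi(x/\beta)$. For large $n$, $|\psi'|\le1/2$ and all these problems lie in one class $\mathcal P_r(K)$. By (14) and (18),
$$\sum_t\omega_t\psi(x(t))\ge\beta^r(c_1-o(1))\ge cn^{-1/2}$$
with probability tending to one. This contradicts (15), and proves necessity in 1), and in 2) when $r\le2$.

Finally, let $r>2$, let the rule be nonnegative, and suppose that $(C_2)$ fails. Take $q$ to be a constant multiple of $n^{1/4}$, and use

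$$\psi_0(x)=\frac{x^2}{2(1+x^2)}.$$

This function has bounded derivatives of all orders and is at least $\beta^2/4$ outside $[-\beta,\beta]$. No term $\omega_t\psi_0(x(t))$ is negative. Hence (14) and (18) bound their sum below by $\beta^2(c_1-o(1))/4\ge cn^{-1/2}$, again contradicting (15). □

On records made of long bursts, nonnegative rules lose a power of $n$.

**Theorem 3** Let $m=2$ and $\bar a>0$. There are three noiseless problems, depending only on $\bar a$ and belonging to some $\mathcal P_r(K)$ for every $r$, with the following property. If the first $n$ polls consist of at most $R$ runs of a single link, then every rule with steps in $[0,\bar a]$ has $|\hat x(n)-x^*|\ge c/R^2$ on one of the three. The constant $c>0$ is absolute.

**Proof** After rescaling the steps into $[0,1/2]$, take $x(0)=1$, $g=(1,-1)$ and the problems $(0,0)$, $(g,\psi_0)$ and $(g,0)$. It suffices to show that the first output plus the second minus the third is at least $c/R^2$. This expression is linear in $\lambda$, so we may assume that the output is a single iterate, and then that it is the last one.

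In this case $0\le V_t\le1$, $\omega_t\le1/2$ and $V_{-1}+\sum\omega_t=1$. By (13), the expression equals $V_{-1}+\sum\omega_t\psi_0(x(t))$, where $x$ is the trajectory for $(g,\psi_0)$.

Put $Q_t=V_{t-1}x(t)$, so that $|Q_t|\le|x(t)|$. By (12), $Q_{t+1}-Q_t$ has the sign of $g_{e(t)}$ and modulus between $\omega_t/2$ and $3\omega_t/2$. Let $\beta=1/(48R)$. Call step $t$ *inner* if $|Q_t|\le\beta$ and *outer* otherwise, and let $W$ be the sum of $\omega_t$ over the outer steps.

Within a run $Q$ is monotone, so the inner steps of that run, except the last, have total weight at most $4\beta$. Hence the inner steps with $\omega_t\le8\beta$ have total weight at most $12\beta R=1/4$.

An inner step with $\omega_t>8\beta$ ends at distance at least $\omega_t/4$ from $[-\beta,\beta]$. The outer steps between it and the next inner step therefore have weight at least $\omega_t/6$. At most one such step has no later inner step. So these steps have total weight at most $6W+1/2$.

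Adding up gives $V_{-1}+7W\ge1/4$. Consequently
$$V_{-1}+\sum_t\omega_t\psi_0(x(t))\ge V_{-1}+W\beta^2/4\ge\beta^2/112.\qquad\square$$

## V. Remarks

1) If $\Delta_n(n^\alpha)\to0$ for some $\alpha>1/(2s)$, then $\ell(k)=\log(k+2)$ satisfies (5). Neither $\alpha$ nor the frequencies need be known. For stationary ergodic polling one can take $s=1$, so that there is no correction phase.

2) The exponent in Theorem 3 is sharp. In the burst example with $\alpha\le1/(2s)$, the bursts are eventually longer than the quotas, so an epoch takes a bounded number of them. Lemma 3 then gives root mean square error $n^{-\alpha s+o(1)}$ for the latest $X_k$. With $s=2$ the steps are nonnegative.

3) By Lemma 4, corrections use only $o(n)$ of the first $n$ polls. When $1/(2r)<\alpha<1/4$ in the burst example, this small fraction lowers the error from at least order $n^{-2\alpha}$ to the efficient $n^{-1/2}$.

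4) The rule needs a coordinator that sees which links are polled. It need not see the data, and it stores $O(m^N)$ numbers regardless of $d$ and $n$. The schedule was chosen to reach the exact threshold, and we make no claim about its performance at small $n$.

5) Necessity is proved with all links feeding one node, and particular network structures may permit more. The lower bounds also do not apply to algorithms that buffer data, choose steps from observed values, or extrapolate with negative output weights.

## VI. Conclusions

For smooth, strongly stable problems with links polled comparably often, the function $\Delta_n$ decides whether step sizes can remove sampling bias with no asymptotic loss. Greater smoothness permits longer bursts. Bounded nonnegative steps stop benefiting from it at $r=2$, while steps of both signs benefit at every order.

Several questions remain. We have not determined the best attainable error on a general record that fails the criterion. We do not know the corresponding criterion when each link sees only its own polls. Markov noise is a further issue, because polling can then be correlated with the state of the noise.
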